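\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{The Sub-packetization Needed to Achieve the Capacity of PIR with Private Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how long the messages must be to attain exactly the capacity of Private Information Retrieval with Private Side Information (PIR-PSI). There are $N\geq 2$ non-colluding servers, $K$ messages, and $M$ side information messages, and the cost is the expected number of downloaded symbols. It is known that $N-1$ symbols per message suffice when $M<N$, whereas the known scheme for $M\geq N$ uses $N^K$ symbols. For fixed $M\geq N$ and fields of size at least $K-1$, we show that the minimum length is $\Theta(b^K)$ with $b=\lceil N^{M/(M+1)}\rceil$, for all but $O(N)$ values of $M$. For the remaining values, the base $b$ is achievable and is optimal to within an additive $O(\log N)$, and to within one if $M\geq 2N$. In particular, the base $N$ is optimal when $M\geq N\ln N+N$, and a new randomized scheme improves on it when $M+1\leq (N-1)\ln N$. If $N=2\leq M$ or $M\geq 8N\lceil\log_2 2N\rceil$, the minimum length over these fields is exactly $N^{K-M-1}$ for every $K\geq M+2$. For $N\geq 3$, a linear capacity-achieving scheme of this length exists over a given field if and only if a $[K,K-M]$ MDS code does. All lower bounds on the length hold for nonlinear schemes and over every finite field.
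\end{abstract}

\section{Introduction}
Private Information Retrieval (PIR) lets a user obtain one of $K$ messages from $N$ servers without disclosing which one~\cite{CGKS}. Sun and Jafar found the best download rate using messages divided into $N^K$ sub-packets~\cite{SJ17}. How many sub-packets are really needed depends on how the download is counted. For the worst-case download, the answer is $N^{K-1}$~\cite{SJlength}. For the expected download, Tian, Sun, and Chen showed that randomized queries bring it down to $N-1$~\cite{TSC}. The same question has been studied for colluding servers~\cite{ZX,DPKK}.

In PIR with Private Side Information (PIR-PSI), introduced by Kadhe \emph{et al.}~\cite{KGHES}, the user already holds $M$ messages, and their indices must be hidden together with the index of the demand. Chen, Wang, and Jafar proved that the capacity equals that of PIR with $K-M$ messages~\cite{CWJ}. Their scheme has $N^K$ sub-packets and uses an MDS code whose length is exponential in $K$. Krishnan and Harshan removed the MDS code for $N=M=2$, at a rate below capacity~\cite{KH}.

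The closest work to ours is that of Erhili and Heidarzadeh~\cite{EH}. They attained the capacity with $N-1$ sub-packets over every field, provided that $M<N$. They left the range $M\geq N$ open, and reported an instance with one-bit messages in which the capacity is not attained. This range contains every system in which the user has stored at least as many messages as there are servers. We are not aware of any published scheme for it with a smaller exponential order than $N^K$, or of a published lower bound that grows with $K$.

In this work, we determine the exponential order of the minimum sub-packetization in this range, apart from $O(N)$ values of $M$ for each $N$, where a small gap in the base remains. The base turns out to be the integer $\lceil N^{M/(M+1)}\rceil$. There are therefore two thresholds. At $M=N$, the base jumps from $1$ to $N-O(\log N)$. It then rises and reaches $N$ at $M=N\ln N+O(N)$. Below the second threshold, randomization still saves an exponential factor. For $M\geq 8N\lceil\log_2 2N\rceil$ it saves nothing: over fields of size at least $K-1$, the minimum is exactly $N^{K-M-1}$, as it is for the worst-case download.

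\section{Problem Setup}
We write $[i]=\{1,\dots,i\}$ and $x^+=\max\{x,0\}$. For a set $U$, we write $U+i$ for $U\cup\{i\}$, $U-i$ for $U\setminus\{i\}$, and $\overline U$ for the complement. Entropies are in $q$-ary units.

Each of $N\geq2$ servers stores the messages $X_1,\dots,X_K$, which are independent and uniform over $\F_q^L$. The user holds $X_S=\{X_i\}_{i\in S}$ for an $M$-subset $S$ of $[K]$ and demands $X_W$ for some $W\notin S$. The other messages are the \emph{interference messages}. Throughout,
\[
k:=K-M\geq 2 .
\]
Using $(W,S)$ and private randomness independent of the messages, the user draws queries $Q_1,\dots,Q_N$ from finite sets. Server $n$ returns an answer $A_n$ of $d_n(Q_n)$ symbols from $\F_q$, which may be any function of $Q_n$ and the messages. The scheme is \emph{linear} if every answer is linear in the message symbols. Two conditions are imposed.
\begin{itemize}
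\item \emph{Privacy:} for each $n$, the distribution of $Q_n$ does not depend on $(W,S)$.
\item \emph{Recoverability:} for each $(W,S)$, the queries, the answers, and $X_S$ determine $X_W$.
\end{itemize}
As in~\cite{TSC}, the \emph{rate} is $L/\sum_n\E\,d_n(Q_n)$. In~\cite{EH} the download is measured by entropy, which gives the same value for a linear scheme without redundant answer symbols. By~\cite{CWJ}, the capacity is
\[
R:=\left(1+\frac1N+\dots+\frac1{N^{k-1}}\right)^{-1}=\frac{N-1}{N-N^{1-k}} .
\]
A scheme is \emph{capacity-achieving} if its rate equals $R$. We seek the least $L$ for which such a scheme exists, denoted by $L^*=L^*(N,K,M,q)$.

\section{Main Results}
For $M\geq N$, define
\[
b:=\left\lceil N^{M/(M+1)}\right\rceil,\qquad
\Lambda(x):=\frac1M+x^M\left(2x-1-\frac1M\right).
\]
Let $a$ be the least integer greater than $N/2$ such that
\begin{equation}\label{eq:a}
\Lambda(a/N)\geq\frac1N+\eta,\qquad\text{where }
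\eta:=\begin{cases}0,&M>N,\\ (3N)^{-7},&M=N.\end{cases}
\end{equation}
Since $\Lambda(1)=1$, we have $2\leq a\leq N$. Let $\gamma$ be the least positive integer for which a linear $[K,k]$ MDS code over $\F_{q^\gamma}$ exists. Extended Reed--Solomon codes give $\gamma=1$ for $q\geq K-1$, and $\gamma\leq\lceil\log_qK\rceil$ always.

\begin{theorem}\label{thm:order}
For all $M\geq N\geq2$, there is a constant $k_0=k_0(N,M)$ such that, for all $K\geq M+2$ and all $q$,
\[
a^{k-k_0}\ \leq\ L^*\ \leq\ \gamma\cdot\min\left\{N^{k-1},\,(N-1)b^{k-1}\right\}.
\]
The upper bound is attained by linear schemes.
\end{theorem}

The two bases agree in most cases.

\begin{corollary}\label{cor:base}
Let $M\geq N\geq2$. Then $a\leq b\leq N$, and the following hold.
\begin{enumerate}
\item For each $N$, we have $a=b$ for all but $O(N)$ values of $M$. Whenever $a=b$, we have $L^*=\Theta(b^K)$ as $K\to\infty$ with $q\geq K-1$, and $(L^*)^{1/K}\to b$ for every fixed $q$.
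\item We have $a\geq b-1$ if $M\geq2N$, and $a\geq N-7\ln(3N)$ in all cases.
\item We have $a=b=N$ if $N\leq3$ or $M\geq N\ln N+N$. We have $b<N$ if $M+1\leq(N-1)\ln N$.
\end{enumerate}
\end{corollary}

For two servers, or for large side information, we obtain the exact value.

\begin{theorem}\label{thm:exact}
Let $K\geq M+2$.
\begin{enumerate}
\item If $N=2\leq M$, or if $N\geq3$ and $M\geq8N\lceil\log_22N\rceil$, then $L^*\geq N^{K-M-1}$ for every $q$. Equality holds whenever a linear $[K,K-M]$ MDS code over $\F_q$ exists.
\item If $N\geq3$, a linear capacity-achieving scheme over $\F_q$ with $L=N^{K-M-1}$ exists if and only if such a code exists.
\end{enumerate}
\end{theorem}

Section~\ref{sec:schemes} gives the schemes. They use exterior powers of a single MDS code of length $K$, so that an answer becomes a list of plain sums of sub-packets once \emph{any} $M$ messages are subtracted. Section~\ref{sec:converse} gives the converse. It attaches to each query a quantity that starts at $L/(N-1)$ and is divided among the $N$ servers each time one more message is taken into account. A second moment argument shows that the least positive value of this quantity drops by a factor of at least $a$ at all but boundedly many steps. Corollary~\ref{cor:base} is proved in Appendix~\ref{app:proofs}.

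\begin{remark}
Take $N=5$ and $q\geq K-1$. Four sub-packets suffice for $M\leq4$ by~\cite{EH}. Theorem~\ref{thm:order} gives $L^*=\Theta(4^K)$ for $M\in\{5,6\}$ and $L^*=\Theta(5^K)$ for $M\geq9$. For $M\in\{7,8\}$ we have $a=4$ and $b=5$. We do not determine the base when $a<b$, nor the constant factor outside the range of Theorem~\ref{thm:exact}.
\end{remark}

\begin{remark}
The lower bounds concern the rate $R$ exactly. Ignoring the side information, the scheme of~\cite{TSC} comes within $O(N^{-k})$ of $R$ with $L=N-1$. For the worst-case download, rate $R$ forces $L/R$ to be an integer, and hence $N^{k-1}\mid L$, as observed in~\cite{SJlength}. This argument does not apply to the expected download, and our second scheme shows that its conclusion can fail there even when $M\geq N$.
\end{remark}

\begin{remark}
Several ingredients come from earlier work. The pattern of sums in our first scheme is that of~\cite{SJlength}. Our second scheme follows~\cite{TSC,EH} in saving a symbol that is identically zero, and follows~\cite{EH} in randomizing the query on the side information positions to obtain privacy. Exterior powers have been used in regenerating codes~\cite{DLW}, and a related sign pattern appears in private computation~\cite{SJcomp}. In the converse, Lemma~\ref{lem:system} adapts the equality conditions of~\cite{TSC,ZX}, and~\eqref{eq:g} is an analogue of the Efron--Stein decomposition~\cite{ES}. Lemma~\ref{lem:avg} applies Lov\'asz's fractional covering argument~\cite{Lovasz} to the complements of the intersecting families of Frankl and Katona (see~\cite{AK}).
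\end{remark}

\section{Two New PIR-PSI Schemes}\label{sec:schemes}
A linear scheme of length $L$ over $\F_{q^\gamma}$ is a linear scheme of length $\gamma L$ over $\F_q$ with the same rate. We therefore assume $\gamma=1$ and fix $h_1,\dots,h_K\in\F_q^k$, any $k$ of which are linearly independent. Both schemes work for every $M\geq 1$. We write $T=\overline S$. An example is given in Appendix~\ref{app:example}.

\subsection{A Common Query Format}
For $0\leq j\leq k$, let $E_j=\bigwedge^j\F_q^k$. Let $E_{j,i}=h_i\wedge E_{j-1}$ for $j\geq 1$, and let $E_{0,i}=0$. A \emph{type} is a pair $(\nu,Z)$, where $\nu=(\nu_0,\dots,\nu_k)$ is a vector of nonnegative integers and $Z\subseteq[K]$. It determines the spaces
\[
H=\bigoplus_jE_j^{\oplus\nu_j},\qquad
H_i=\begin{cases}\bigoplus_jE_{j,i}^{\oplus\nu_j},&i\notin Z,\\ H,&i\in Z.\end{cases}
\]
A query consists of a type and surjective linear maps $P_i:\F_q^L\to H_i$ for $i\in[K]$. The answer is $\sum_iP_iX_i\in H$. If $Z=\emptyset$, its $\nu_0$ coordinates in $E_0^{\oplus\nu_0}$ are identically zero and are not sent.

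For every $k$-set $T$, the vectors $h_Y=\bigwedge_{i\in Y}h_i$ with $Y\subseteq T$ and $|Y|=j$ form a basis of $E_j$. For $i\in T$, those with $i\in Y$ span $E_{j,i}$. This gives a basis of $H$ with $\nu_{|Y|}$ copies of $h_Y$ for each $Y\subseteq T$. We call each copy a \emph{slot} with \emph{support} $Y\cup(Z\cap T)$. Thus, for $i\in T$, the space $H_i$ is spanned by the slots whose support contains $i$. The slots depend on $T$, but $H$ and the $H_i$ do not.

The user privately draws independent uniform invertible $L\times L$ matrices $G_1,\dots,G_K$. The \emph{sub-packets} of message $i$ are the $L$ entries of $G_iX_i$.

\begin{lemma}\label{lem:format}
Suppose that, independently of the $G_i$, each server is given a type with $\dim H_i\leq L$ for all $i$, and each slot is assigned one sub-packet of every message in its support. Suppose that no sub-packet is used twice at the same server. Then there are queries of these types from whose answers the user can compute the sum of the sub-packets in every slot. Moreover, given its type, each query is uniform over all queries of that type.
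\end{lemma}

\begin{proof}
Fix a server. For $i\in T$, let $P_i'$ send the unit vector of each assigned sub-packet to its slot, and the other unit vectors to zero. Its image is $H_i$. For $i\in S$, let $P_i'$ be any surjection onto $H_i$. Put $P_i=P_i'G_i$. The user subtracts $\sum_{i\in S}P_iX_i$ from the answer and expands the rest in the basis of slots, which gives the required sums. The invertible matrices act transitively on the surjections onto $H_i$, so the $P_i$ are independent and uniform.
\end{proof}

Privacy therefore holds as soon as the distribution of each server's type does not depend on $(W,S)$.

\subsection{A Scheme with $L=N^{k-1}$}
\textbf{Query Generation:}
Server $n$ always receives the type $(\nu^{(n)},\emptyset)$, so the scheme is private. Here $\nu_0^{(n)}=0$, $\nu_1^{(1)}=1$, $\nu_1^{(n)}=0$ for $n>1$, and
\[
\nu_{j+1}^{(n)}=\sum_{n'\neq n}\nu_j^{(n')}\qquad(1\leq j<k).
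\]
Hence $\sum_n\nu_j^{(n)}=(N-1)^{j-1}$ for $j\geq1$. For each $i$, the dimensions of $H_i$ at the $N$ servers add up to
\begin{equation}\label{eq:count}
\sum_{j=1}^k\binom{k-1}{j-1}(N-1)^{j-1}=N^{k-1}=L .
\end{equation}
Every slot whose support avoids $W$ receives sub-packets that have not been used before. This takes $N^{k-2}$ sub-packets of each interference message. For nonempty $Y\subseteq T-W$, the recursion lets us match the slots with support $Y+W$ at server $n$ with the slots with support $Y$ at all other servers. Each of the former receives the sub-packets of its match and a new demand sub-packet. The one slot with support $\{W\}$ also receives a new demand sub-packet. No sub-packet is repeated at a server.

\textbf{Recovery:}
Subtracting matched slots yields all assigned demand sub-packets. By~\eqref{eq:count}, there are $L$ of them.

\textbf{Rate Calculation:}
The download is $\sum_{j\geq1}\binom kj(N-1)^{j-1}=(N^k-1)/(N-1)=L/R$.

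\subsection{A Randomized Scheme with $L=(N-1)b^{k-1}$}
We have $2\leq b\leq N$ and $b^{M+1}\geq N^M$. For $s\in\Z_b$, let $\nu_j^s$ count the vectors in $(\Z_b\setminus\{0\})^j$ with sum $s$. Since $\nu_{j+1}^s=(b-1)^j-\nu_j^s$, the vector $\nu^s$ equals $\nu^1$ for every $s\neq0$. Also, $\nu^0_0=1$ and $\nu_0^1=0$.

We use the types $(\nu^\theta,Z)$ with $\theta\in\{0,1\}$, under the following fixed distribution. Each index of $[K]$ belongs to $Z$ independently with probability $1-b/N$. If $Z\neq\emptyset$, then $\theta=1$. If $Z=\emptyset$, then $\theta=0$ with probability $N^M/b^{M+1}$. This is the step that determines $b$. For every $k$-set $T$,
\begin{equation}\label{eq:theta}
\P(\theta=0\mid Z\cap T=\emptyset)=\left(\frac bN\right)^M\frac{N^M}{b^{M+1}}=\frac1b .
\end{equation}

\textbf{Query Generation:}
The user draws $Z'\subseteq T-W$ by including each index independently with probability $1-b/N$, and labels the servers $0,\dots,N-1$ in a uniformly random order. For the server with label $s$, the user sets
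\[
Z\cap T=\begin{cases}Z',&s<b,\\ Z'+W,&s\geq b,\end{cases}
\qquad
\theta=\begin{cases}0,&s=0\text{ and }Z'=\emptyset,\\ 1,&\text{otherwise,}\end{cases}
\]
and draws $Z\cap S$ from the fixed distribution conditioned on $(Z\cap T,\theta)$.

\begin{lemma}\label{lem:scheme}
Each server's type has the fixed distribution. The slots of every server can be indexed by $u\in\Z_b^{T-W}$ so that slot $u$ has support $\supp(u)\cup Z'$ at the server with label $\sum_iu_i\bmod b$, and support $(\supp(u)\cup Z')+W$ at the other $N-1$ servers.
\end{lemma}

\begin{proof}
A given server has a uniform label, so $Z\cap T$ has the correct distribution. If $Z\cap T\neq\emptyset$, then $\theta=1$. Given $Z\cap T=\emptyset$, the label is uniform on $\{0,\dots,b-1\}$, so $\theta=0$ with probability $1/b$. This agrees with~\eqref{eq:theta} and proves the first claim.

If $\nu^\theta=\nu^t$, the slots can be indexed by the vectors $v\in\Z_b^T$ with sum $t$, with slot $v$ having support $\supp(v)\cup(Z\cap T)$. When $Z\cap T\neq\emptyset$, this can be done for every $t$, because shifting a coordinate in $Z\cap T$ changes the sum and keeps the support. We may therefore take $t=s$ at each server with label $s<b$, and any $t$ at the others. Let $u$ be $v$ with coordinate $W$ deleted. For $s<b$, the support contains $W$ unless $\sum_iu_i=s$. For $s\geq b$, it always contains $W$.
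\end{proof}

In particular, $\dim H=b^{k-1}\leq L$. For each $u$, the user chooses a new sub-packet of each message in $\supp(u)\cup Z'$ and assigns it to slot $u$ at all servers. The $N-1$ copies of slot $u$ whose support contains $W$ each receive a new demand sub-packet. Lemmas~\ref{lem:format} and~\ref{lem:scheme} give the queries and show that they are private.

\textbf{Recovery:}
For each $u$, the user subtracts the copy of slot $u$ without the demand from the other copies. This yields all $(N-1)b^{k-1}$ demand sub-packets.

\textbf{Rate Calculation:}
One symbol is omitted exactly when some server has $\theta=0$, that is, when $Z'=\emptyset$. The expected download is therefore
\[
Nb^{k-1}-(b/N)^{k-1}=b^{k-1}(N-N^{1-k})=L/R .
\]
This proves the upper bound in Theorem~\ref{thm:order} and the achievability claims in Theorem~\ref{thm:exact}.

\section{Proofs of the Converse Results}\label{sec:converse}
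\subsection{The Structure of a Capacity-Achieving Scheme}
Fix $N$ and $M$. A \emph{system of order $k\geq2$} is a random real function $\kappa$, with finitely many realizations, defined on the subsets of size at most $k$ of a set of size $K=k+M$, such that:
\begin{itemize}
\item[(S1)] $\kappa(\emptyset)$ is a positive constant, and $\kappa(U)\geq\kappa(V)$ whenever $U\subseteq V$.
\item[(S2)] $\kappa$ takes the same random value $\delta$ on all $k$-sets.
\item[(S3)] For every $k$-set $T$ and every $W\in T$, there is a given coupling $\kappa_1,\dots,\kappa_N$ of $N$ copies of $\kappa$ in which
\begin{equation}\label{eq:split}
\kappa_1(U)=\dots=\kappa_N(U)=\sum_{n=1}^N\kappa_n(U+W)\qquad\text{for all }U\subseteq T-W .
\end{equation}
\end{itemize}
By (S1) and~\eqref{eq:split}, $\kappa(U)\leq N\kappa(U)$ for $|U|<k$, so $\kappa(U)\geq0$ for these sets. The value $\delta$ may be negative. Also, $\E\kappa(U)=N^{-|U|}\kappa(\emptyset)$.

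\begin{lemma}\label{lem:system}
A capacity-achieving scheme yields a system of order $k$ with $\kappa(\emptyset)=L/(N-1)$, all of whose values lie in $L/(N-1)+\Z$.
\end{lemma}

\begin{proof}
For a fixed query to server $n$, let $r_n(U)=H(A_n\mid X_{\overline U})$. Fix $(W,S)$, a tuple of queries of positive probability, and $U\subseteq T-W$, where $T=\overline S$. The set $B=\overline{U+W}$ contains $S$, so recoverability gives
\begin{equation}\label{eq:chain}
\sum_nr_n(U+W)\geq H(A_{[N]}\mid X_B)=L+H(A_{[N]}\mid X_B,X_W)\geq L+\max_nr_n(U).
\end{equation}
Let $r(U)$ be the mean of $r_n(U)$ over a uniform server and its query. By privacy it does not depend on $(W,S)$, and~\eqref{eq:chain} gives $Nr(U+W)\geq L+r(U)$. Adding the elements of $T$ one at a time, in any order, we get
\[
\sum_n\E\,d_n(Q_n)\geq Nr(T)\geq L\left(1+N^{-1}+\dots+N^{1-k}\right)=L/R .
\]
At rate $R$, all these inequalities are tight. Hence, with probability one, $r_n(T)=d_n(Q_n)$, the numbers $r_n(U)$ are equal, and $\sum_nr_n(U+W)=L+r_1(U)$. By downward induction on $|U|$, every $r_n(U)$ with $|U|\leq k$ is an integer.

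Put $\kappa(U)=L/(N-1)-r_n(U)$ for a uniform server $n$ and its query. Then (S1) and (S2) hold. For (S3), run the scheme for $(W,\overline T)$ and list the servers in a uniformly random order.
\end{proof}

We call a system \emph{$c$-sparse} if, in each of its couplings, at most $c$ of the values $\kappa_n(\{W\})$ are nonzero, with probability one. For $1\leq t\leq k$, let $\mu_t$ be the least positive value that $\kappa$ takes with positive probability on a set of size $k-t$. In the system of Lemma~\ref{lem:system},
\begin{equation}\label{eq:mu}
L=(N-1)\mu_k,\qquad \mu_k\geq\dots\geq\mu_1\geq\frac1{N-1},
\end{equation}
where the monotonicity follows from~\eqref{eq:split}.

Let $|B|=k-t$ with $t\geq2$, and condition on a positive value of $\kappa(B)$. Then $U\mapsto\kappa(B\cup U)$ is a system of order $t$ on $\overline B$, which we call a \emph{restriction}. Indeed, if $B\subseteq T-W$, all copies in the coupling for $(T,W)$ share the value $\kappa(B)$, so the coupling can be conditioned on it.

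\begin{lemma}\label{lem:growth}
Suppose that no $c$-sparse system of order $u\geq2$ exists. Then every system of order $k$ has $\mu_t\geq(c+1)\mu_{t-1}$ for $u\leq t\leq k$.
\end{lemma}

\begin{proof}
If $\mu_t<(c+1)\mu_{t-1}$, take a restriction of order $t$ with $\kappa(B)=\mu_t$. By~\eqref{eq:split}, it is $c$-sparse. Further restrictions stay $c$-sparse, since $0\leq\kappa(B'+W)\leq\kappa(\{W\})$ in any system when $|B'|$ is at most the order minus two. We thus obtain a $c$-sparse system of order $u$, a contradiction.
\end{proof}

\subsection{Second Moments}
It remains to rule out sparse systems. Consider any system, and let $k$ denote its order. Write $\langle f,g\rangle=\E[fg]$ and $\|f\|^2=\langle f,f\rangle$. Define
\begin{equation}\label{eq:g}
f_U:=\frac{N^{|U|}\kappa(U)}{\kappa(\emptyset)},\qquad
g_U:=\sum_{V\subseteq U}(-1)^{|U\setminus V|}f_V,\qquad\text{so that}\quad f_U=\sum_{V\subseteq U}g_V .
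\end{equation}
For $0\leq t\leq k$, let $\bar f_t$ and $\psi_t$ be the averages of $f_U$ and of $\|f_U\|^2$ over all sets $U$ of size $k-t$. Finally, let
\[
m:=\min_{|U|=k-1}f_U\geq0,\qquad \chi:=\langle m,\bar f_1\rangle .
\]
We call a random variable \emph{$U$-measurable} if it is a function of $(\kappa(V))_{V\subseteq U}$.

\begin{lemma}\label{lem:moments}
The following hold in every system of order $k$.
\begin{enumerate}
\item If $U\neq V$ and $|U\cup V|\leq k$, then $\langle g_U,g_V\rangle=0$. If $|B|\leq k-2$, then $f_B$ and the differences $f_{B+i}-f_B$, $i\notin B$, are pairwise orthogonal.
\item If $|U|=k-1$ and $\phi\geq0$ is $U$-measurable, then $\langle\phi,f_U\rangle\leq N\langle\phi,m\rangle$. Moreover,
\begin{equation}\label{eq:chi}
0<\|m\|^2\leq\chi\leq\psi_1\leq N\chi .
\end{equation}
\item If the system is $c$-sparse, $W\notin U$, and $|U|\leq k-2$, then $\|g_{U+W}\|^2\geq(N/c-1)\|g_U\|^2$.
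\end{enumerate}
\end{lemma}

\begin{proof}
If $|T|=k$, $W\in T$, $V\subseteq T-W$, and $\phi$ is $(T-W)$-measurable, then averaging over the copies in~\eqref{eq:split} gives
\begin{equation}\label{eq:mart}
\langle\phi,f_{V+W}-f_V\rangle=0 .
\end{equation}

For 1), we may assume that there is some $W\in U\setminus V$. Choose a $k$-set $T\supseteq U\cup V$. Then $g_V$ is $(T-W)$-measurable, and $g_U$ is a signed sum of differences of the form in~\eqref{eq:mart}. The second claim also follows from~\eqref{eq:mart}.

For 2), take $W\notin U$. By (S1) and (S2), $f_{U+W}=N^k\delta/\kappa(\emptyset)\leq Nm$. Hence $\langle\phi,f_U\rangle=\langle\phi,f_{U+W}\rangle\leq N\langle\phi,m\rangle$. Taking $\phi=f_U$ and averaging gives $\psi_1\leq N\chi$. Since $\psi_1\geq1$, the variable $m$ is not identically zero. The other inequalities in~\eqref{eq:chi} follow from $0\leq m\leq f_U$.

For 3), note that $g_U+g_{U+W}=\sum_{V\subseteq U}(-1)^{|U\setminus V|}f_{V+W}$ vanishes when $\kappa(\{W\})=0$. In a coupling for $(T,W)$ with $T\supseteq U+W$, its $N$ values add up to $Ng_U$, and at most $c$ are nonzero. Their mean square is thus at least $(N/c)g_U^2$. Take expectations and use 1).
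\end{proof}

The next lemma bounds how much of the second moment of a sparse system survives averaging over the sets $U$. It is proved in Appendix~\ref{app:proofs}. For $1/2\leq x\leq1$, put
\begin{equation}\label{eq:rho}
\rho(x):=1-(M+2)\int_x^1t^{M-1}(2t-1)\,dt,\qquad\text{so that}\quad\frac{1+(M+1)\rho(x)}{M+2}=\Lambda(x).
\end{equation}

\begin{lemma}\label{lem:avg}
Let $1/2\leq x<1$, $1\leq c\leq xN$, and $\rho'>\rho(x)$. There is a $k_0=k_0(M,x,\rho')\geq 2$ such that every $c$-sparse system of order at least $k_0$ satisfies $\|\bar f_2\|^2\leq\rho'\psi_2$.
\end{lemma}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:order}}
Let $c=a-1$ and $x=\max\{c/N,1/2\}<1$. Then $\Lambda(x)<1/N+\eta$. This follows from the minimality of $a$ if $c>N/2$, and from $\Lambda(1/2)=(1-2^{-M})/M<1/N$ otherwise. By~\eqref{eq:rho}, we can choose $\rho'>\rho(x)$ with
\begin{equation}\label{eq:rhoprime}
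\frac{1+(M+1)\rho'}{M+2}<\frac1N+\eta .
\end{equation}
Let $k_0$ be given by Lemma~\ref{lem:avg}. We show that no $c$-sparse system of order $k_0$ exists. Lemma~\ref{lem:growth} and~\eqref{eq:mu} then give $L\geq a^{k-k_0}$.

Suppose that such a system exists. For each set $B$ whose complement has $M+2$ elements, put
\[
v_B:=f_B+\sum_{i\notin B}(f_{B+i}-f_B),\qquad\text{and let}\quad C:=\avg_B\|v_B-Nm\|^2 .
\]
The terms of $v_B$ are orthogonal, so $\avg_B\|v_B\|^2=(M+2)\psi_1-(M+1)\psi_2$. Expanding the square gives
\[
C=N^2\|m\|^2-(M+2)(2N\chi-\psi_1)+(M+1)\left(2N\langle m,\bar f_2\rangle-\psi_2\right).
\]
By Lemma~\ref{lem:avg},
\[
2N\langle m,\bar f_2\rangle-\psi_2\leq2N\|m\|\sqrt{\rho'\psi_2}-\psi_2\leq N^2\rho'\|m\|^2 .
\]
With~\eqref{eq:rhoprime}, this yields $C/(M+2)+2N\chi-\psi_1<(N+N^2\eta)\|m\|^2$. Using~\eqref{eq:chi}, we obtain
\begin{equation}\label{eq:main}
\frac C{M+2}+N\left(\chi-\|m\|^2\right)<N^2\eta\,\psi_1 .
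\end{equation}
Both terms on the left are nonnegative.

\subsubsection{$M>N$}
Here $\eta=0$, so~\eqref{eq:main} is a contradiction.

\subsubsection{$M=N$}
Here~\eqref{eq:main} forces the nonzero shares in~\eqref{eq:split} to be mostly close to $x_0:=(N+1)/(2N)$ of the total, which we show is impossible. For $j\notin B$, let $\phi_{B,j}:=|2f_{B+j}-(N+1)f_B|$. Since $|\overline B|=N+2$,
\[
2f_{B+j}-(N+1)f_B=(v_B-Nm)+(f_{B+j}-m)-\sum_{i\notin B+j}(f_{B+i}-m).
\]
Thus $\phi_{B,j}\leq|v_B-Nm|+\sum_{i\notin B}(f_{B+i}-m)$. By~\eqref{eq:chi},~\eqref{eq:main}, $N+2\leq 2N$, and $\eta=(3N)^{-7}$,
\begin{equation}\label{eq:small}
\avg_{B,j}\langle\phi_{B,j},m\rangle\leq\|m\|\sqrt C+(N+2)\left(\chi-\|m\|^2\right)
\leq\left(\sqrt{2N^3\eta}+2N^2\eta\right)\psi_1<\frac{\psi_1}{8N^2}.
\end{equation}

In a coupling for $(T,j)$ with $T\supseteq B+j$, the $N$ values of $f_{B+j}$ are $Nf_Bx_n$, where $x_1,\dots,x_N\geq0$ and $\sum_nx_n=1$. We claim that
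\[
\sum_{n=1}^Nx_n|x_n-x_0|\geq\frac1{16N}.
\]
Each $x_n\leq1/2$ is at distance at least $1/(2N)$ from $x_0$, so the claim holds if these shares add up to at least $1/8$. Otherwise, a single share exceeds $7/8$. As $x_0\leq3/4$, it contributes at least $7/64$, and the claim holds again.

The values of $\phi_{B,j}$ are $2Nf_B|x_n-x_0|$, and $\sum_nx_n^2\leq1$. The claim therefore gives $\langle\phi_{B,j},f_{B+j}\rangle\geq\|f_{B+j}\|^2/(8N)$. By part 2) of Lemma~\ref{lem:moments}, $\avg_{B,j}\langle\phi_{B,j},m\rangle\geq\psi_1/(8N^2)$. This contradicts~\eqref{eq:small} and completes the proof of Theorem~\ref{thm:order}.

\subsection{Proof of Theorem~\ref{thm:exact}}
We need estimates that are effective at small orders.

\begin{lemma}\label{lem:small}
Every system of order $u$ satisfies
\begin{equation}\label{eq:var}
\|\bar f_1-1\|^2\leq\frac{u-1}{M+2}\,\psi_1 .
\end{equation}
If it is $(N-1)$-sparse, then also
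\begin{equation}\label{eq:bessel}
\sum_{0\leq i\leq u/2}\binom{M+u}i(N-1)^{-i}\leq N(N-1)^2\psi_1 .
\end{equation}
\end{lemma}

\begin{proof}
For $1\leq t\leq u-1$, we have $\bar f_t-\bar f_{t+1}=\avg_B\avg_{i\notin B}(f_{B+i}-f_B)$, where $|B|=u-t-1$. The inner average has at least $M+2$ orthogonal terms. By convexity, $\|\bar f_t-\bar f_{t+1}\|^2\leq(\psi_t-\psi_{t+1})/(M+2)$. Since $\bar f_u=1$, the Cauchy--Schwarz inequality gives~\eqref{eq:var}.

By (S2), $\bar f_0=f_T$ for every $u$-set $T$, so $\langle\bar f_0,g_U\rangle=\|g_U\|^2$ for every $U$. The $g_U$ with $|U|\leq u/2$ are pairwise orthogonal. Bessel's inequality gives $\psi_0\geq\sum_{|U|\leq u/2}\|g_U\|^2$. By part 3) of Lemma~\ref{lem:moments}, $\|g_U\|^2\geq(N-1)^{-|U|}$ for these sets. Hence the left side of~\eqref{eq:bessel} is at most $\psi_0$.

In a coupling for $(T,W)$, let $z=\kappa_1(T-W)$. The numbers $e_n=z-\delta_n$ are nonnegative and add up to $(N-1)z$. Therefore
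\[
\sum_n\delta_n^2=(2-N)z^2+\sum_ne_n^2\leq(N-1)^2z^2 .
\]
Taking expectations and normalizing gives $\psi_0\leq N(N-1)^2\psi_1$.
\end{proof}

We now take a capacity-achieving scheme and its system from Lemma~\ref{lem:system}.

\subsubsection{$N=2$}
In any system of order two, $f_{\{i\}}$ lies in $[0,2]$ and has mean one, so $\psi_1\leq2$. If the system were $1$-sparse,~\eqref{eq:bessel} would give $M+3\leq4$. For $M\geq2$, Lemma~\ref{lem:growth} and~\eqref{eq:mu} therefore give $L\geq2^{k-1}$.

\subsubsection{$N\geq3$ and $N-1\nmid L$}
No value of $\kappa$ is an integer. For $|U|=k-1$, it follows that
\begin{equation}\label{eq:frac}
\kappa(U)\geq\frac1{N-1},\qquad\text{while}\qquad\E\kappa(U)=\frac{L}{(N-1)N^{k-1}} .
\end{equation}
Hence $L\geq N^{k-1}$.

\subsubsection{$N\geq3$ and $N-1\mid L$}
Let $J=\lceil\log_22N\rceil$, so that $M\geq8NJ$. By~\eqref{eq:var}, every system of order at most $2J$ satisfies
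\begin{equation}\label{eq:quarter}
\|\bar f_1-1\|^2<\frac{\psi_1}{4N}.
\end{equation}
Since $0\leq m\leq\bar f_1$ and $\E\bar f_1=1$, we get $\psi_1\leq N\chi\leq N\|\bar f_1\|^2\leq N+\psi_1/4$. Thus $\psi_1\leq4N/3$. At order $2J$, the right side of~\eqref{eq:bessel} is then at most $4N^4/3$. Using $J^J/J!\geq2^{J-1}$, its left side is at least
\[
\frac{M^J}{J!\,N^J}\geq\frac{(8J)^J}{J!}\geq\frac{16^J}2\geq8N^4 .
\]
So no $(N-1)$-sparse system of order $2J$ exists. With $u=\min\{k,2J\}$, Lemma~\ref{lem:growth} gives $\mu_k\geq N^{k-u}\mu_u$.

Suppose that $\mu_u\leq N^{u-1}/2$, and pass to a restriction of order $u$ with $\kappa(B)=\mu_u$. All values of $\kappa$ are integers, so in this restriction $m$ is either zero or at least two. Hence $\E m\leq\|m\|^2/2\leq\chi/2$. By~\eqref{eq:chi} and~\eqref{eq:quarter},
\[
\frac\chi2\leq\langle m,\bar f_1-1\rangle<\sqrt\chi\,\sqrt{\frac{\psi_1}{4N}}\leq\frac\chi2 ,
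\]
a contradiction. Therefore $L=(N-1)\mu_k>(N-1)N^{k-1}/2\geq N^{k-1}$. This proves part 1).

\subsubsection{Necessity of an MDS code}
Let $N\geq3$, let $M\geq1$ be arbitrary, and suppose that the scheme is linear with $L=N^{k-1}$. Then $N-1\nmid L$, and~\eqref{eq:frac} shows that $\kappa$ is identically $1/(N-1)$ on sets of size $k-1$. By~\eqref{eq:split}, it is $N/(N-1)$ on sets of size $k-2$. In a coupling, the numbers $1/(N-1)-\delta_n$ are nonnegative integers with sum one. Hence some query has $\delta=1/(N-1)-1$.

Let $\mathcal C\subseteq(\F_q^L)^K$ be the row space of its answer, and let $\mathcal C(D)$ be the subspace supported on the blocks in $D$. For $|D|\geq M$ we have $\dim\mathcal C(D)=\kappa(\overline D)-\delta$. This equals $0$, $1$, and $2$ for $|D|=M$, $M+1$, and $M+2$, respectively.

For each $(M+1)$-set $D$, let $c_D$ span $\mathcal C(D)$. Its support is exactly $D$. If $i\in D\cap D'$ and $|D\cup D'|=M+2$, the projection of $\mathcal C(D\cup D')$ onto block $i$ has a one-dimensional kernel, and so has rank one. The $i$th blocks of $c_D$ and $c_{D'}$ are thus proportional. Exchanging one element at a time shows that the $i$th blocks of all the $c_D$ lie on a single line. The span of the $c_D$ can therefore be identified with a linear code of length $K$ over $\F_q$, of minimum distance at least $M+1$. For a fixed $M$-set $S$, the $k$ vectors $c_{S+W}$, $W\notin S$, are independent. By the Singleton bound, this is a $[K,k]$ MDS code. This proves part 2).

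\appendices

\section{An Illustrative Example}\label{app:example}
We illustrate the randomized scheme for $N=5$, $M=6$, and $K=8$, so that $k=2$, $b=4$, and $L=16$. For so small a $K$ the first scheme is shorter, but this case shows how the construction works.

Here $\nu^0=(1,0,3)$ and $\nu^1=(0,1,2)$. Each index lies in $Z$ with probability $1/5$, and $\P(\theta=0\mid Z=\emptyset)=5^6/4^7=15625/16384$. Let $\mathrm A_i$ and $\mathrm B_i$ denote the sub-packets of the demand and of the single interference message. With probability $4/5$ we have $Z'=\emptyset$, and the user obtains the following sums after removing the side information.
\[
\begin{array}{c|cccc}
\text{label}&u=0&u=1&u=2&u=3\\ \hline
0&0&\mathrm A_5+\mathrm B_1&\mathrm A_9+\mathrm B_2&\mathrm A_{13}+\mathrm B_3\\
1&\mathrm A_1&\mathrm B_1&\mathrm A_{10}+\mathrm B_2&\mathrm A_{14}+\mathrm B_3\\
2&\mathrm A_2&\mathrm A_6+\mathrm B_1&\mathrm B_2&\mathrm A_{15}+\mathrm B_3\\
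3&\mathrm A_3&\mathrm A_7+\mathrm B_1&\mathrm A_{11}+\mathrm B_2&\mathrm B_3\\
4&\mathrm A_4&\mathrm A_8+\mathrm B_1&\mathrm A_{12}+\mathrm B_2&\mathrm A_{16}+\mathrm B_3
\end{array}
\]
At labels $1$, $2$, and $3$, the two single sub-packets are decoded from the summand $E_1=\F_q^2$, in which all eight messages are mixed. The zero at label $0$ is not sent. With probability $1/5$ the interference message lies in $Z'$. In that case $\mathrm B_4$ is added to every entry of the column $u=0$, and all $20$ symbols are sent. The rate is $16/(20-4/5)=5/6=R$.

\section{Proofs of Lemma~\ref{lem:avg} and Corollary~\ref{cor:base}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:avg}}
Let $k$ be the order of the system and $K=k+M$. All sets $U$ below have size at most $k-2$, and all $o(1)$ terms tend to zero as $K\to\infty$, uniformly over $U$ and over the system. Put
\[
p_U:=1-\frac{|U|}K,\qquad\omega_U:=\binom{K-|U|}{M+2}\Big/\binom K{M+2}\leq p_U^{M+2}.
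\]
Thus $\omega_U$ is the fraction of $(k-2)$-sets that contain $U$. By~\eqref{eq:g} and orthogonality,
\[
\bar f_2=\sum_U\omega_Ug_U,\qquad\psi_2=\sum_U\omega_U\|g_U\|^2 .
\]
Choose $y\in(x,1)$ and $\tau\in(0,1)$ with $\rho(y)/(1-\tau)<\rho'$. Write $\bar f_2=F'+F''$, where $F'$ collects the sets with $p_U>y$ and $F''$ those with $p_U\leq y$. It suffices to prove that
\begin{equation}\label{eq:two}
\|F'\|^2\leq o(1)\,\psi_2\qquad\text{and}\qquad\|F''\|^2\leq\frac{\rho(y)}{1-\tau}\,\psi_2\quad\text{for large }K .
\end{equation}

\subsubsection{The sets with $p_U>y$}
Fix a $(k-2)$-set $B$, and draw $U\subseteq B$ with probability $\|g_U\|^2/\|f_B\|^2$. By part 3) of Lemma~\ref{lem:moments}, each element of $B$ lies in $U$ with conditional probability at least $1-c/N\geq1-x$, given which other elements do. Revealing the elements one at a time shows that $|U|$ stochastically dominates a binomial variable with parameters $k-2$ and $1-x$. Since $y>x$, we get $\P(p_U>y)=o(1)$. By convexity and orthogonality,
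\[
\|F'\|^2\leq\avg_B\sum_{U\subseteq B:\ p_U>y}\|g_U\|^2\leq o(1)\,\psi_2 .
\]

\subsubsection{A cover by orthogonal families}
For $j\geq2$ and a set $D$ of size $M+2j$, define
\[
\mathcal F_D:=\{U:|U\cap D|\leq j\},\qquad\text{and let}\quad\mathcal F_*:=\{U:|U|\leq k/2\}.
\]
Two members of $\mathcal F_D$ have a union of size at most $K-|D|+2j=k$, and the same bound holds in $\mathcal F_*$. Within each family, the $g_U$ are therefore orthogonal.

To choose weights for these families, let $\mathrm{Cat}_i$ be the $i$th Catalan number, and put
\[
\lambda_j:=\frac{(M+2)\,\mathrm{Cat}_{j-1}}{(M+j)\binom{M+2j}j},\qquad
\varphi_j(p):=\P\big(\mathrm{Bin}(M+2j,1-p)\leq j\big),\qquad
\Delta(p):=(M+2)\int_0^pt^{M-1}(2t-1)^+dt .
\]
We have $\varphi_j(0)=0$ and $\varphi_j'(t)=(M+j)\binom{M+2j}jt^{M-1}(t(1-t))^j$. The Catalan generating function gives $\sum_{j\geq1}\mathrm{Cat}_{j-1}(t(1-t))^j=\min\{t,1-t\}$ on $[0,1]$. The sum over $j\geq2$ is therefore
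\[
\min\{t,1-t\}^2=t^2-(2t-1)^+ .
\]
Integrating the nonnegative terms one by one, we obtain
\begin{equation}\label{eq:catalan}
\sum_{j\geq2}\lambda_j\varphi_j(p)=p^{M+2}-\Delta(p),\qquad\text{and in particular}\quad\sum_{j\geq2}\lambda_j=1-\Delta(1).
\end{equation}

Let $\varepsilon=\tau(\tau/3)^{M+2}$, and choose $J\geq2$ with $\sum_{j>J}\lambda_j<\varepsilon/2$. For $2\leq j\leq J$, spread the weight $\lambda_j$ evenly over the families $\mathcal F_D$ with $|D|=M+2j$. Give $\mathcal F_*$ the weight $\Delta(y)$. The total weight is at most $1-\Delta(1)+\Delta(y)=\rho(y)$. Let $w_U$ be the total weight of the families containing $U$. We claim that, for large $K$,
\begin{equation}\label{eq:cover}
w_U\geq(1-\tau)\,\omega_U\qquad\text{whenever }p_U\leq y .
\end{equation}

Suppose first that $p_U\leq\tau/3$. We count only the families with $j=2$ and $|U\cap D|=2$. Since $\lambda_2=1/\binom{M+4}2$,
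\[
w_U\geq\frac{\binom{|U|}2\binom{K-|U|}{M+2}}{\binom{M+4}2\binom K{M+4}}
=\omega_U\,\frac{\binom{|U|}2}{\binom{k-2}2}\geq\left((1-\tau/3)^2-o(1)\right)\omega_U ,
\]
which gives~\eqref{eq:cover}.

Suppose next that $\tau/3<p_U\leq y$. For each $j\leq J$, the fraction of sets $D$ with $|U\cap D|\leq j$ is $\varphi_j(p_U)+o(1)$, since a bounded number of independent uniform samples from the ground set are distinct with probability $1-o(1)$. If $U\in\mathcal F_*$, this family contributes $\Delta(y)\geq\Delta(p_U)$. If not, then $p_U<1/2+M/(2K)$, so $\Delta(p_U)=o(1)$. In both cases,~\eqref{eq:catalan} gives
\[
w_U\geq p_U^{M+2}-\varepsilon/2-o(1)\geq(1-\tau)\,p_U^{M+2}
\]
for large $K$. This proves~\eqref{eq:cover}.

\subsubsection{The sets with $p_U\leq y$}
Apply Bessel's inequality to $F''$ in each family and add the results with their weights. Omitting the sets with $g_U=0$, and using~\eqref{eq:cover}, we get
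\[
\sum_{U:\ p_U\leq y}\omega_U\frac{\langle F'',g_U\rangle^2}{\|g_U\|^2}\leq\frac{\rho(y)}{1-\tau}\,\|F''\|^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\|F''\|^4=\bigg(\sum_{U:\ p_U\leq y}\omega_U\langle F'',g_U\rangle\bigg)^2\leq\psi_2\cdot\frac{\rho(y)}{1-\tau}\,\|F''\|^2 .
\]
This proves~\eqref{eq:two} and the lemma.

\subsection{Proof of Corollary~\ref{cor:base}}
Letting $K\to\infty$ in Theorem~\ref{thm:order} gives $a\leq b$ and the asymptotic statements for $a=b$. Put $x=a/N$. Since $2x-1\leq x$,~\eqref{eq:a} implies
\begin{equation}\label{eq:simple}
x^{M+1}\geq\frac1N-\frac1M+\eta .
\end{equation}

For 2), the right side of~\eqref{eq:simple} is always at least $(3N)^{-7}$. Hence $x\geq(3N)^{-7/N}\geq1-7\ln(3N)/N$. If $M\geq2N$, the right side is at least $e^{-2N/M}/N$. Hence $a\geq N^{M/(M+1)}-2N^2/M^2\geq N^{M/(M+1)}-1/2$, and so $a\geq b-1$.

For 1), there are $N$ values of $M$ with $N\leq M<2N$. Suppose that $M\geq2N$ and $a<b$, so that $a<N^{M/(M+1)}$. With $t=\ln(N/a)$, we have
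\[
\ln N<(M+1)t\leq\ln N+2N/M .
\]
Thus $1\leq N-a\leq Nt\leq(\ln N+1)/2$, which leaves $O(\log N)$ possible values of $a$. For each of them, $M+1$ exceeds $(\ln N)/t$ by a positive amount of at most $2N/(Mt)\leq4N/\ln N$. This leaves $O(N)$ values of $M$ in total.

For 3), the case $N=2$ follows from $a\geq2$. For $N=3$, the value $a=2$ fails~\eqref{eq:a}, because $(2/3)^M(1/3-1/M)<1/3-1/M+\eta$ for all $M\geq3$. If $M\geq N\ln N+N$ and $a<N$, then
\[
x^{M+1}\leq e^{-M/N}\leq\frac1{eN}<\frac1N\cdot\frac{\ln N}{1+\ln N}\leq\frac1N-\frac1M ,
\]
contrary to~\eqref{eq:simple}. Finally, if $M+1\leq(N-1)\ln N$, then $(1-1/N)^{M+1}\geq e^{-(M+1)/(N-1)}\geq1/N$. Hence $(N-1)^{M+1}\geq N^M$ and $b\leq N-1$.

\end{document}
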